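# SGD: Superlinear Mini-Batch Speedups and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the gradient noise is zero, existing analyses of SGD find that a mini-batch of size $\tau$ saves at most a factor $\tau$ in iterations, so that the optimal mini-batch size is one. We ask whether this remains true under *arbitrary sampling*, and show that it does not. There are sums of $n$ smooth convex functions on which SGD with mini-batches of size two halves the error at every step, while SGD with any single element sampling needs $\Omega(\sqrt n)$ gradients to halve it once. A lower bound of the same order holds for every first-order method that receives independent uniform samples.

We then determine, up to universal constants, *all* the ways in which the best iteration complexity can depend on $\tau$. They are exactly the functions $\kappa(1+B(\tau)/\tau)$, where $\kappa$ is the condition number and $B$ is nonincreasing with $B(n)\ge B(1)^2/n$. In particular, the largest possible saving in total complexity is $\Theta(\sqrt{n/\tau})$. For convex quadratics in dimension $d$ it is $\Theta(\log d)$, and for least squares it is a constant.

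## 1 Introduction

This paper concerns the finite-sum problem

$$x^*=\arg\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big]. \tag{1}$$

Throughout, each $f_i$ is smooth, convex and nonconstant, $f$ is strongly quasi-convex (for instance, strongly convex), and $\nabla f_i(x^*)=0$ for all $i$. The last condition is called *interpolation*, or *zero gradient noise*. Unless stated otherwise, we translate so that $x^*=0$ and $f_i(0)=0$.

### 1.1 Background and contributions

**Optimal mini-batch size.** For sampling with replacement, Ma et al. (2018) showed that the speedup of SGD is nearly linear in the mini-batch size up to a critical size, after which it saturates. Jain et al. (2018) reached a similar conclusion for least squares. Gower et al. (2019) analysed SGD under an arbitrary sampling through its *expected smoothness* constant $\mathcal L$. They bounded $\mathcal L$ for independent and $\tau$-nice samplings, and concluded that size one is optimal when the noise is zero. Their framework allows many other samplings, and we are not aware of work asking whether the conclusion holds for all of them.

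*Contributions:* It does not. *Pairs can reduce the total complexity by a factor of order $\sqrt n$* (Example 2.3). With mini-batches of size $\tau$ the reduction is at most $8\sqrt{n/\tau}$, and this order is attained (Corollary 4.1).

**Scaling laws.** Goyal et al. (2017) proposed increasing the stepsize linearly with $\tau$. Under interpolation, momentum extends the range in which the speedup is linear (Woodworth & Srebro, 2021; Garg & Dereziński, 2026). For coordinate descent, Hanzely & Richtárik (2019) showed that their complexity bound cannot improve more than linearly under any sampling.

*Contributions:* We *classify all scaling laws* of constant stepsize SGD under the best sampling (Theorem 3.1). Linear scaling followed by saturation is one member of an infinite family, which contains the power law $\tau^{1+a}$ for every $a>0$.

**Dependent samplings.** Stratified (Zhao & Zhang, 2014), antithetic (Liu & Xu, 2018) and determinantal (Bardenet et al., 2021) samplings reduce the variance of the stochastic gradient. The last of these can make the noise at $x^*$ decay faster than $1/\tau$, but in our setting that noise is already zero. Nonuniform and stratified samplings improve upper bounds for nonconvex variance-reduced methods, sometimes superlinearly (Horváth & Richtárik, 2019; Tyurin et al., 2023). Necoara & Nedić (2019) give conditions under which mini-batches improve the bounds for projection methods.

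*Contributions:* Our samplings use the antithetic idea. We show that it can change the *linear rate itself*, although convexity and interpolation force every stochastic gradient to have a nonnegative inner product with $x-x^*$. Our comparisons rest on *lower bounds for the competing methods on the same problem*. One of them covers all first-order algorithms with independent uniform samples (Theorem 3.3).

**Quadratics and linear models.** The sharpest evidence for linear scaling comes from quadratics, where the second moment of the iterates obeys a linear recursion (Défossez & Bach, 2015; Jain et al., 2018; Ma et al., 2018).

*Contributions:* We find the largest saving for these classes as well, over all samplings. In the table, the saving is the number of gradients that the best single element SGD needs to halve the mean squared error, divided by the total complexity of the mini-batch method.

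| Functions $f_i$ | Largest saving | Result |
|---|---|---|
| Squared, Huber or squared hinge loss of a linear model | $\Theta(1)$ | Proposition 4.3 |
| Convex quadratics on $\mathbb R^d$ | $\Theta(\log d)$ | Theorem 4.2 |
| Smooth convex functions | $\Theta(\sqrt{n/\tau})$ | Corollary 4.1 |

### 1.2 Stochastic reformulation

We use the sampling vectors of Gower et al. (2019). As in all the samplings they construct, our weights are nonnegative.

**Definition 1.1.** A *sampling* $\mathcal D$ is the law of a random vector $v\in\mathbb R^n_+$ with $\mathbb E v_i=1$ for all $i$. Its mini-batch is $S=\{i:v_i>0\}$. It has *size* $\tau$ if $|S|\le\tau$ almost surely.

With $f_v=\frac1n\sum_i v_if_i$ and independent draws $v^k\sim\mathcal D$, SGD is the iteration

$$x^{k+1}=x^k-\gamma\nabla f_{v^k}(x^k). \tag{2}$$

Write $p_i=\mathbb P[i\in S]$. We will often use

$$\textstyle\sum_i p_i=\mathbb E|S|,\qquad \mathbb E v_i^2\ge 1/p_i, \tag{3}$$

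where the inequality is Cauchy–Schwarz.

## 2 Rates and Expected Smoothness

### 2.1 The rate of a sampling

With zero noise, Theorem 3.1 of Gower et al. (2019) gives a guarantee of the form

$$\mathbb E\|x^k\|^2\le(1-\rho)^k\|x^0\|^2\quad\text{for all }k\text{ and }x^0. \tag{4}$$

We measure a sampling by the best such guarantee that is true.

**Definition 2.1.** The *rate* $\rho(\mathcal D)$ is the supremum of those $\rho\in[0,1]$ for which (4) holds with some $\gamma\ge0$. The *total complexity* of $\mathcal D$ and the *best iteration complexity* at size $\tau$ are

$$T(\mathcal D)=\frac{\mathbb E|S|}{\rho(\mathcal D)},\qquad N(\tau)=\inf_{\mathcal D\text{ of size }\tau}\frac1{\rho(\mathcal D)}.$$

Let $\mu$ and $\ell$ be the infimum and supremum of $\langle\nabla f(x),x\rangle/\|x\|^2$ over $x\neq0$. Our assumptions give $0<\mu\le\ell<\infty$. We put $\kappa=\ell/\mu$, which for quadratic $f$ is the usual condition number. Finally, let

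$$\Lambda(\mathcal D)=\sup_{x\ne0}\frac{\mathbb E\|\nabla f_v(x)\|^2}{\langle\nabla f(x),x\rangle},\qquad \Lambda_\tau=\inf_{\mathcal D\text{ of size }\tau}\Lambda(\mathcal D).$$

Here $\Lambda(\mathcal D)$ is the expected co-coercivity constant of Loizou et al. (2021). Replacing its denominator by $2f(x)$ gives the expected smoothness constant $\mathcal L$. Thus $\Lambda\le2\mathcal L$ by convexity, and $\Lambda=\mathcal L$ if $f$ is positively homogeneous of degree two, as it is in all our examples.

**Lemma 2.2.** Every sampling satisfies $\mu/\Lambda(\mathcal D)\le\rho(\mathcal D)\le4\mu/\Lambda(\mathcal D)$.

*Proof.* By unbiasedness,

$$\mathbb E\|x-\gamma\nabla f_v(x)\|^2=\|x\|^2-2\gamma\langle\nabla f(x),x\rangle+\gamma^2\mathbb E\|\nabla f_v(x)\|^2. \tag{5}$$

For $\gamma=1/\Lambda$ this is at most $(1-\mu/\Lambda)\|x\|^2$. Conversely, (4) with $k=1$ says that

$$\rho\|x\|^2+\gamma^2\mathbb E\|\nabla f_v(x)\|^2\le2\gamma\langle\nabla f(x),x\rangle\quad\text{for all }x.$$

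If $\rho>0$, this gives both $\rho\le2\gamma\mu$ and $\gamma\Lambda\le2$. ∎

### 2.2 A superlinear speedup from pairs

Our main constructions use the squared distance from $(y,t)$ to the second-order cone $\{t\le-\|y\|\}$:

$$\psi(y,t)=\tfrac12(t+\|y\|)_+^2+\tfrac12(t-\|y\|)_+^2 .$$

Being a squared distance to a closed convex cone, $\psi$ is convex, $2$-smooth and positively homogeneous of degree two. It satisfies

$$\psi(y,t)+\psi(y,-t)=\|y\|^2+t^2, \tag{6}$$

which is Moreau's decomposition for this cone. When $\|y\|=1$ we have $\nabla_y\psi=\alpha(t)y$ and $\partial_t\psi=\beta(t)$, where

$$\alpha(t)=(t+1)_+-(t-1)_+,\qquad\beta(t)=(t+1)_++(t-1)_+.$$

These formulas give

$$0\le\alpha(t)\le\min\{2,\beta(t)\},\qquad\beta(t)\ge1+t,\qquad|\beta(t)-1|\le2|t|. \tag{7}$$

**Example 2.3.** Let $K\ge6$ be an integer, $m=K^2$ and $n=2m$. Take orthonormal vectors $u_1,\dots,u_m$ and set

$$f_{j,\pm}(x)=\psi\big(x,\pm\sqrt K\langle u_j,x\rangle\big).$$

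By (6), the average of the $j$-th pair is $\frac12\|x\|^2+\frac K2\langle u_j,x\rangle^2$. Hence $f$ is a quadratic with eigenvalues in $[1,1+1/K]$.

*Pairs.* Sample one pair uniformly and use $\gamma=1/2$. A step maps $x$ to $x^+=\frac12(x-K\langle u_j,x\rangle u_j)$, so

$$\mathbb E\|x^+\|^2\le\tfrac14\big(1+K^2/m\big)\|x\|^2=\tfrac12\|x\|^2.$$

*Single elements.* Let $\|x\|=1$ and $t=\pm\sqrt K\langle u_j,x\rangle$. Since $\alpha$ vanishes for $t\le-1$, (7) gives $\alpha(t)t\ge-\beta(t)$. Therefore

$$\|\nabla f_{j,\pm}(x)\|\ge\langle\nabla f_{j,\pm}(x),\pm u_j\rangle=\frac{\alpha(t)t}{\sqrt K}+\beta(t)\sqrt K\ge\beta(t)\frac{K-1}{\sqrt K}.$$

As $\beta(t)+\beta(-t)\ge2$, every sampling of size one has

$$\mathbb E\|\nabla f_v(x)\|=\frac1n\sum_i\|\nabla f_i(x)\|\ge\frac{K-1}{\sqrt K}.$$

Minimizing (5) over $\gamma$ and using homogeneity, we obtain for every $x$

$$\mathbb E\|x^+\|^2\ge\Big(1-\frac{(K+1)^2}{K(K-1)^2}\Big)\|x\|^2\ge\Big(1-\frac2K\Big)\|x\|^2 .$$

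So reaching relative error $\epsilon$ takes $O(\log(1/\epsilon))$ gradients with pairs, and $\Omega(\sqrt n\log(1/\epsilon))$ with single elements. The lower bound holds from every starting point, even if the stepsize and the probabilities are chosen afresh before each draw.

Theorem 3.1 of Gower et al. (2019) detects this speedup when it is given the true constant $\mathcal L$. Their computable upper bound $\mathcal L_{\max}$ cannot detect it. In terms of the smoothness constants $L_i$ of the $f_i$, that bound always satisfies $\mathcal L_{\max}\ge\max_iL_i/(np_i)\ge\frac1n\sum_iL_i/\mathbb E|S|$.

### 2.3 Key lemma

Let $\ell_i=\sup_{x\ne0}\langle\nabla f_i(x),x\rangle/\|x\|^2\in(0,\infty)$ and $\bar\ell=\frac1n\sum_i\ell_i$.

**Lemma 2.4.** For every sampling $\mathcal D$ and all positive integers $k,\tau$:

- (a) $\Lambda(\mathcal D)\ge\ell$;
- (b) $\Lambda_{k\tau}\le2\ell+\Lambda_\tau/k$;
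- (c) $\Lambda_1\le2\bar\ell$;
- (d) $\bar\ell^{\,2}\le n\ell\,\mathbb E|S|\,\Lambda(\mathcal D)$.

The proof is in Appendix B. Part (b) says that a linear speedup is always available until saturation. Parts (c) and (d) limit how much more can be gained. We show next that, up to constants, there are no other restrictions.

## 3 Convergence Analysis

### 3.1 Main results

In Sections 3.1 and 3.2, $n$ is a power of two and mini-batch sizes range over $\mathcal T=\{1,2,4,\dots,n\}$.

A *profile* is a nonincreasing function $B:\mathcal T\to(0,\infty)$ such that

$$B(n)\ge B(1)^2/n. \tag{8}$$

Note that this forces $B(1)\le n$.

**Theorem 3.1 (All scaling laws).**

(i) For every problem (1) there is a profile $B$ such that, for all $\tau\in\mathcal T$,

$$\frac\kappa5\Big(1+\frac{B(\tau)}\tau\Big)\le N(\tau)\le4\kappa\Big(1+\frac{B(\tau)}\tau\Big).$$

(ii) Conversely, let $B$ be a profile, let $\kappa_0\ge1$, and put $R_\tau=\kappa_0(1+B(\tau)/\tau)$. There is a problem (1) in dimension $n+1$, with strongly convex $f_i$ and $\kappa_0\le\kappa\le4\kappa_0$, such that the following hold for all $\tau\in\mathcal T$.

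- Uniform sampling from a partition into blocks of size $\tau$ has rate at least $1/(10R_\tau)$.
- For every sampling of size $\tau$ and every $\gamma\ge0$, there is an $x^0\neq0$ with

$$\mathbb E\|x^k\|^2\ge\big(1-500/R_\tau\big)_+^k\,\|x^0\|^2\quad\text{for all }k\ge1. \tag{9}$$

In particular, $R_\tau/500\le N(\tau)\le10R_\tau$.

A constant profile gives the familiar law, with critical mini-batch size $B$. In general the critical size may shrink as $\tau$ grows, in any manner consistent with (8). Since (9) holds for all $k$, the slowness of small mini-batches in part (ii) is not a transient effect.

*Proof of (i).* Define

$$B(\tau)=\min_{s\in\mathcal T,\ s\le\tau}\frac{s\Lambda_s}{4\ell}.$$

This function is positive and nonincreasing. By Lemma 2.4(c) and (d), $s\Lambda_s\ge\Lambda_1^2/(4n\ell)$ for every $s$. Dividing by $4\ell$ gives (8).

By Lemma 2.4(a) and the definition of $B$,

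$$\Lambda_\tau\ge\max\Big\{\ell,\frac{4\ell B(\tau)}\tau\Big\}\ge\frac{4\ell}5\Big(1+\frac{B(\tau)}\tau\Big).$$

Applying Lemma 2.4(b) to the size $s$ that attains the minimum gives $\Lambda_\tau\le2\ell+4\ell B(\tau)/\tau$. Finally, Lemma 2.2 gives $\Lambda_\tau/(4\mu)\le N(\tau)\le\Lambda_\tau/\mu$. ∎

### 3.2 Choosing the functions and the samplings

To prove (ii), we replace the vectors $\pm\sqrt Ku_j$ of Example 2.3 by vectors that cancel by a prescribed amount at each dyadic scale. Let $\mathcal G_s$ be the partition of $[n]$ into consecutive blocks of size $s$, and let $K=B(1)$.

**Lemma 3.2.** There are $a_1,\dots,a_n\in\mathbb R^n$ such that, for all $\tau\in\mathcal T$:

- (a) the matrix with columns $a_i$ has operator norm at most $\sqrt K/2$;
- (b) $\|\sum_{i\in C}a_i\|^2\le\tau B(\tau)/4$ for every $C\in\mathcal G_\tau$;
- (c) $\|\sum_ic_ia_i\|^2\ge B(\tau)\|c\|^2/8$ whenever $c$ has at most $\tau$ nonzero entries.

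*Proof.* Let $\Pi_s$ be the orthogonal projection that averages over each block of $\mathcal G_s$. Set

$$G=B(n)I+\sum_{s\in\mathcal T,\ s\ge2}\big(B(s/2)-B(s)\big)(I-\Pi_s),\qquad a_i=\tfrac12G^{1/2}e_i.$$

Then $\|\sum_ic_ia_i\|^2=c^\top Gc/4$. The coefficients in $G$ are nonnegative and sum to $K$, which proves (a).

The coefficients with $s>\tau$, together with $B(n)$, sum to $B(\tau)$. The indicator vector of $C\in\mathcal G_\tau$ is annihilated by $I-\Pi_s$ for $s\le\tau$, which proves (b).

If $c$ has at most $\tau$ nonzero entries, Cauchy–Schwarz on each block gives $c^\top\Pi_sc\le(\tau/s)\|c\|^2$. For $s>\tau$ this is at most $\|c\|^2/2$, which proves (c). ∎

*Proof of Theorem 3.1(ii).* For $x=(y,z)\in\mathbb R^n\times\mathbb R$, define

$$f_i(x)=\phi_i(y)+\frac{z^2}{2\kappa_0},\qquad\phi_i(y)=\tfrac12\|y\|^2+\psi\big(y,\langle a_i,y\rangle\big).$$

These functions are smooth, strongly convex and minimized at $0$. Define $\phi$ and $\phi_v$ from the $\phi_i$ in the same way as $f$ and $f_v$.

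By homogeneity it suffices to study $\phi_i$ at a unit vector $y$. Put $t_i=\langle a_i,y\rangle$, $\alpha_i=\alpha(t_i)$ and $\beta_i=\beta(t_i)$. Then

$$\textstyle\sum_it_i^2\le K/4\le n/4,\qquad\nabla\phi_i(y)=(1+\alpha_i)y+\beta_ia_i. \tag{10}$$

Euler's identity $\langle\nabla\phi_i(y),y\rangle=2\phi_i(y)$ and (6) give

$$1+(t_i+1)_+^2\le\langle\nabla\phi_i(y),y\rangle\le3+2t_i^2. \tag{11}$$

Hence $1\le\langle\nabla\phi(y),y\rangle\le7/2$. It follows that $\mu=1/\kappa_0$ and $1\le\ell\le7/2$.

Fix $\tau\in\mathcal T$, and write $W=1+B(\tau)/\tau$ and $g=\nabla\phi_v(y)$.

**Part I (the partition sampling).** For a uniformly random block $C\in\mathcal G_\tau$,

$$g=\frac1\tau\sum_{i\in C}(1+\alpha_i)\,y+\frac1\tau\sum_{i\in C}a_i+\frac1\tau\sum_{i\in C}(\beta_i-1)a_i.$$

The first term has norm at most $3$. By Lemma 3.2(b), the second has squared norm at most $B(\tau)/(4\tau)$. By Lemma 3.2(a), (7), (10) and (8), the expected squared norm of the third is at most

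$$\frac K{\tau^2}\,\mathbb E\sum_{i\in C}t_i^2\le\frac K{\tau^2}\cdot\frac\tau n\cdot\frac K4\le\frac{B(\tau)}{4\tau}.$$

Minkowski's inequality now gives $\mathbb E\|g\|^2\le(3+\sqrt{B(\tau)/\tau})^2\le10W$. Thus, for every $x=(y,z)$,

$$\mathbb E\|\nabla f_v(x)\|^2\le10W\|y\|^2+z^2/\kappa_0^2\le10W\langle\nabla f(x),x\rangle.$$

So $\Lambda\le10W$, and Lemma 2.2 gives the claimed rate.

**Part II (every sampling of size $\tau$).** Write $g=Ay+Z$, where

$$A=\frac1n\sum_iv_i(1+\alpha_i),\qquad Z=\sum_ic_ia_i,\qquad c_i=\frac{v_i\beta_i}n.$$

We have $\alpha_i\le(t_i+1)_+$, and $1+u\le2(1+u^2)$ for all real $u$. So (11) yields $0\le A\le2\langle g,y\rangle$, and therefore

$$\|Z\|^2=\|g\|^2-A\big(2\langle g,y\rangle-A\big)\le\|g\|^2.$$

By Lemma 3.2(c) and Cauchy–Schwarz, $\|Z\|^2\ge\frac{B(\tau)}{8\tau}(\sum_ic_i)^2$. By (7) and (10),

$$\mathbb E\sum_ic_i=\frac1n\sum_i\beta_i\ge1-\frac1n\sum_i|t_i|\ge\frac12.$$

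Hence $\mathbb E\|g\|^2\ge B(\tau)/(32\tau)$. Also $\mathbb E\|g\|^2\ge\langle\nabla\phi(y),y\rangle^2\ge1$. Together these give $\mathbb E\|g\|^2\ge W/33$, and so

$$\mathbb E\|y-\gamma g\|^2\ge1-7\gamma+\gamma^2W/33. \tag{12}$$

If $\gamma\ge231/W$, start at $(y^0,0)$ with $y^0\ne0$. By (12) and homogeneity, the mean squared error never decreases.

If $\gamma<231/W$, start at $(0,1)$. Then $\mathbb Ez^k=(1-\gamma/\kappa_0)^k$, so

$$\mathbb E(z^k)^2\ge(1-2\gamma/\kappa_0)_+^k\ge(1-462/R_\tau)_+^k.$$

In both cases (9) holds. ∎

### 3.3 Independent samples with an arbitrary algorithm

One might hope to recover the gain from pairs by using momentum, adaptive stepsizes or stored gradients. If each independent uniform sample provides one gradient, this is impossible.

**Theorem 3.3.** Let $K\ge6$ be an integer, $n=2K^2$, $d=12K^3$ and $k\le K/2$. Consider any randomized algorithm that is given independent uniform indices $i_0,\dots,i_{k-1}$, chooses points $y^t$ adaptively, observes $f_{i_t}(y^t)$ and $\nabla f_{i_t}(y^t)$, and outputs $y^k$. There is an instance of Example 2.3 in $\mathbb R^d$, translated so that $\|x^*\|=1$, on which

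$$\mathbb P\big[\|y^k-x^*\|^2\ge1/6\big]\ge3/4.$$

On every such instance, SGD with pairs started at the origin has mean squared error at most $2^{-k}$ after $2k$ gradients. The proof is in Appendix C.

## 4 Optimal Mini-Batch Size

### 4.1 Convex functions

Let $T_1=N(1)$ be the complexity of the best single element sampling, and let $T_{\rm GD}$ be the total complexity of gradient descent.

**Corollary 4.1.** For every problem (1) and every sampling with $\mathbb E|S|=\tau$,

$$T_1\le8\sqrt{T(\mathcal D)\,T_{\rm GD}}\qquad\text{and}\qquad T_1\le8\sqrt{n/\tau}\;T(\mathcal D).$$

Both bounds are attained up to universal constants whenever $2\le\tau\le n$ are powers of two.

In words, up to a constant, no mini-batch gains more over single element SGD than single element SGD gains over gradient descent.

*Proof.* Lemma 2.2 and Lemma 2.4(c), (d) give

$$T_1^2\le\frac{4\bar\ell^{\,2}}{\mu^2}\le\frac{4n\kappa\tau\Lambda(\mathcal D)}\mu\le16n\kappa\,T(\mathcal D).$$

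By Lemma 2.2 and Lemma 2.4(a), every sampling has $\kappa\le4/\rho$. Thus $n\kappa\le4T_{\rm GD}$ and $\kappa\le4T(\mathcal D)/\tau$, and both bounds follow.

For tightness, apply Theorem 3.1(ii) to the profile

$$B(s)=\sqrt{n\tau}\ \text{ for }s<\tau,\qquad B(s)=\tau\ \text{ for }s\ge\tau.$$

Then $sN(s)$ has order $\kappa\sqrt{n\tau}$ for $s<\tau$, and order $\kappa s$ for $s\ge\tau$. The partition samplings attain these orders, and the one with $s=n$ is gradient descent. ∎

**Any size can be optimal.** For the profile in this proof, every smaller size in $\mathcal T$ loses a factor of order $\sqrt{n/\tau}$ against size $\tau$. Every larger size $s$ loses a factor of order $s/\tau$.

**Power laws.** Given $a>0$, put $\tau_0=n^{1/(1+2a)}$ and $B(\tau)=\tau_0\max\{(\tau_0/\tau)^a,1\}$. This is a profile. On the corresponding problem, $N(\tau)=\Theta(N(1)/\tau^{1+a})$ for $\tau\le\tau_0$, and the stepsize $1/(10W)$ that achieves this grows like $\tau^{1+a}$.

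### 4.2 Quadratics

In Example 2.3 the average of each pair is quadratic, but its two members are not. If every $f_i$ is quadratic, a large saving requires exponentially large dimension.

**Theorem 4.2.** Let $f_i(x)=\frac12x^\top H_ix$ with $H_i\succeq0$.

(i) Suppose that a sampling with $\mathbb E|S|=\tau$ and a stepsize $\gamma>0$ satisfy (4), possibly with a constant factor on the right. Then single element SGD with probabilities $p_i/\tau$ and stepsize $\gamma/\tau$ satisfies

$$\mathbb E\|x^k\|^2\le\sqrt d\,(1-\rho/\tau)^k\|x^0\|^2.$$

(ii) For every integer $s\ge4$ there is such a problem, with $d\le2^{13s}$, on which a sampling of size two has rate at least $1/5$. On this problem, every sampling of size one and every $\gamma\geq0$ admit an $x^0\neq0$ with $\mathbb E\|x^k\|^2\ge\frac12\|x^0\|^2$ for all $k\le s/8$.

Thus, for quadratics, dependent mini-batches give at most a linear speedup in the asymptotic rate. At a fixed accuracy they can save a factor of order $\log d$, and no more. The proof is in Appendix D.

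### 4.3 Linear models

**Proposition 4.3.** Let $f_i(x)=h_i(\langle a_i,x\rangle)$, where $h_i$ is convex and $1$-smooth. Suppose that, for some $s,\theta>0$ and all $i$,

$$\mathbb E[h_i'(t)\,t]\ge\theta\,\mathbb E[t^2]\quad\text{when }t\sim\mathcal N(0,s^2\|a_i\|^2).$$

Then $T_1\le(4/\theta)\,T(\mathcal D)$ for every sampling $\mathcal D$.

For the squared loss, $\theta=1$. For the Huber loss, $\theta\to1$ as $s\to0$. For the squared hinge loss, $\theta\to1/2$ as $s\to\infty$. For these models, the conclusion of Gower et al. (2019) therefore extends to all samplings, up to a factor of $8$. The proof is in Appendix E.

## 5 Scope of the Assumptions

**Convexity.** Corollary 4.1 fails without convexity of the $f_i$. For $f_{1,2}(x)=\frac12(1\pm K)x^2$, gradient descent finishes in one step, while $\Lambda_1\ge K^2$ and $\mu=1$.

**Nonnegative weights.** The definition in Gower et al. (2019) also permits negative entries in $v$. The saving can then be of order $n$, even for diagonal quadratics. Let $n=2m$ and $c_j=1+(j-1)/m$, and for $j\in[m]$ set

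$$f_j(x)=\frac{c_j}2x_j^2,\qquad f_{m+j}(x)=\frac1{2m}\sum_{l\le j}x_l^2.$$

Then $f=f_n=\|x\|^2/n$. Since $\bar\ell\ge1/2$ and $\ell=\mu=2/n$, Lemmas 2.2 and 2.4(d) give $T_1\ge n/64$.

The $f_i$ satisfy the $m$ relations $mf_{m+j}-mf_{m+j-1}-f_j/c_j=0$, with the middle term omitted for $j=1$. Their coefficient vectors $r_j$ form a basis of all linear relations among the $f_i$. Hence $(1,\dots,1)-ne_n=\sum_j\theta_jr_j$ for some reals $\theta_j$. For uniform $j$, the vector $v=ne_n+m\theta_jr_j$ has mean $(1,\dots,1)$ and at most four nonzero entries. It satisfies $f_v=f$, so SGD finishes in one step.

**The notion of complexity.** Theorem 3.1 and Corollary 4.1 concern mean squared guarantees of the form (4), with a fixed sampling and a constant stepsize. They do not limit stepsize schedules or convergence in probability. Our examples are constructed, and we do not address how to find a good sampling from data.

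## References

- Bardenet, R., Ghosh, S., and Lin, M. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. NeurIPS, 2021.
- Défossez, A. and Bach, F. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. AISTATS, 2015.
- Garg, S. and Dereziński, M. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.
- Goujaud, B., Taylor, A., and Dieuleveut, A. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv preprint, 2022.
- Gower, R. M., Loizou, N., Qian, X., Sailanbayev, A., Shulgin, E., and Richtárik, P. SGD: general analysis and improved rates. ICML, 2019. arXiv:1901.09401.
- Goyal, P. et al. Accurate, large minibatch SGD: training ImageNet in 1 hour. arXiv:1706.02677, 2017.
- Hanzely, F. and Richtárik, P. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. AISTATS, 2019.
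- Horváth, S. and Richtárik, P. Nonconvex variance reduced optimization with arbitrary sampling. ICML, 2019.
- Jain, P., Kakade, S. M., Kidambi, R., Netrapalli, P., and Sidford, A. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. JMLR, 2018.
- Liu, J. and Xu, L. Accelerating stochastic gradient descent using antithetic sampling. arXiv:1810.03124, 2018.
- Loizou, N., Berard, H., Gidel, G., Mitliagkas, I., and Lacoste-Julien, S. Stochastic gradient descent-ascent and consensus optimization for smooth games: convergence analysis under expected co-coercivity. NeurIPS, 2021.
- Ma, S., Bassily, R., and Belkin, M. The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning. ICML, 2018.
- Necoara, I. and Nedić, A. Minibatch stochastic subgradient-based projection algorithms for solving convex inequalities. arXiv:1909.11924, 2019.
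- Needell, D., Srebro, N., and Ward, R. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. Mathematical Programming, 2016.
- Tyurin, A., Sun, L., Burlachenko, K., and Richtárik, P. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. TMLR, 2023.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Woodworth, B. and Srebro, N. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. NeurIPS, 2021.
- Zhao, P. and Zhang, T. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.

# Appendix

## A Elementary Results

The following inequality for convex functions with a quadratic upper bound is known (see Goujaud et al., 2022).

**Lemma A.1.** Let $h$ be convex and differentiable, with minimum $h(0)=0$. Suppose that $\langle\nabla h(x),x\rangle\le c\|x\|^2$ for all $x$, where $c>0$. Then

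$$\|\nabla h(x)\|^2\le2c\langle\nabla h(x),x\rangle.$$

*Proof.* Integrating along rays gives $h(y)\le c\|y\|^2/2$. With $g=\nabla h(x)$, convexity and $h(x)\ge0$ give $h(y)\ge\langle g,y-x\rangle$. Take $y=g/c$. ∎

## B Proof of Lemma 2.4

(a) We have $\mathbb E\|\nabla f_v(x)\|^2\ge\|\nabla f(x)\|^2\ge\langle\nabla f(x),x\rangle^2/\|x\|^2$. Divide by $\langle\nabla f(x),x\rangle$ and take the supremum.

(b) Let $\bar v$ be the average of $k$ independent draws from a sampling $\mathcal D$ of size $\tau$. Its law has size $k\tau$. By Lemma A.1 applied to $f$,

$$\mathbb E\|\nabla f_{\bar v}(x)\|^2\le\|\nabla f(x)\|^2+\frac1k\mathbb E\|\nabla f_v(x)\|^2\le\Big(2\ell+\frac{\Lambda(\mathcal D)}k\Big)\langle\nabla f(x),x\rangle.$$

(c) We use importance sampling as in Needell et al. (2016), with $\ell_i$ in place of the smoothness constants. Let $v=e_i/p_i$ with probability $p_i=\ell_i/(n\bar\ell)$. By Lemma A.1 applied to each $f_i$,

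$$\mathbb E\|\nabla f_v(x)\|^2=\frac{\bar\ell}n\sum_i\frac{\|\nabla f_i(x)\|^2}{\ell_i}\le2\bar\ell\,\langle\nabla f(x),x\rangle.$$

(d) All the terms $v_j\langle\nabla f_j(x),x\rangle$ are nonnegative. Hence, for each $i$,

$$\frac{v_i}n\langle\nabla f_i(x),x\rangle\le\langle\nabla f_v(x),x\rangle\le\|\nabla f_v(x)\|\,\|x\|.$$

Square this and take expectations, using (3) and $\mathbb E\|\nabla f_v(x)\|^2\le\Lambda(\mathcal D)\ell\|x\|^2$. The supremum over $x$, taken separately for each $i$, gives

$$\ell_i^2\le n^2p_i\,\ell\,\Lambda(\mathcal D).$$

Now sum over $i$ and use $n\bar\ell^{\,2}\le\sum_i\ell_i^2$. ∎

## C Proof of Theorem 3.3

We hide the instance by a random rotation, a standard device in oracle lower bounds (see Woodworth & Srebro, 2016). Let $m=K^2$, let $U=(u_0,\dots,u_m)$ be a uniformly random orthonormal family in $\mathbb R^d$, and translate Example 2.3 so that $x^*=u_0$. It suffices to prove the bound on average over $U$, for a deterministic algorithm.

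Let $j_t$ be the pair containing $i_t$. With probability at least $1-k^2/(2m)\ge7/8$, the $j_t$ are distinct. Fix such a sequence of indices. Write

$$g^t=\nabla f_{i_t}(y^t),\qquad E_t=\operatorname{span}\{y^l,g^l:l<t\}.$$

Let $q^t$ be the normalized component of $y^t$ orthogonal to $E_t$, or zero if there is none. The nonzero $q^t$ are orthonormal.

**Part I (new directions are nearly orthogonal to $U$).** We claim that, given the first $t$ answers, the law of $U$ is invariant under orthogonal maps that fix $E_t$ pointwise. This is clear for $t=0$.

Assume it for $t$ and condition on those answers, which determine $y^t$. Let $\Gamma$ be the group of orthogonal maps fixing $E_t$ pointwise and fixing $y^t$. For $O\in\Gamma$, replacing $U$ by $OU$ preserves the next function value and replaces $g^t$ by $Og^t$. By invariance we may generate $U$ as $OU'$, where $U'$ has the same law as $U$ and $O$ is independent and uniform on $\Gamma$. Given $U'$ and the next answer, $O$ is uniform on a coset $\Gamma'O_0$, where $\Gamma'$ is the subgroup of $\Gamma$ fixing $g^t$. This proves the claim for $t+1$.

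Since $\dim E_t\le2k$, the claim gives $\mathbb E\langle q^t,u_j\rangle^2\le1/(d-2k)$. Thus

$$\mathbb E\sum_{t=0}^k\sum_{j=0}^m\langle q^t,u_j\rangle^2\le\frac{(k+1)(m+1)}{d-2k}\le\frac1{16}.$$

By Markov's inequality, the double sum is at most $1/2$ with probability at least $7/8$. On this event,

$$\|a+c\|^2\ge\tfrac12\|c\|^2\quad\text{for all }a\in\operatorname{span}\{q^0,\dots,q^k\},\ c\in\operatorname{span}U. \tag{13}$$

**Part II (each answer gives little progress).** Put $r_t=\|y^t-u_0\|$. By homogeneity and (7),

$$g^t=\alpha\,(y^t-u_0)\pm\beta\,r_t\sqrt K\,u_{j_t}\quad\text{for some }0\le\alpha\le\beta.$$

Hence $g^t\in\operatorname{span}\{y^t,\ u_{j_t}+\theta_tu_0\}$ for some $\theta_t$ with $Kr_t^2\theta_t^2\le1$. If $g^t=0$, we take $\theta_t=0$. By induction,

$$y^t\in\operatorname{span}\{q^l:l\le t\}+\operatorname{span}\{u_{j_l}+\theta_lu_0:l<t\}.$$

Because the $j_l$ are distinct, the vector $b_t=u_0-\sum_{l<t}\theta_lu_{j_l}$ is orthogonal to the second span. So $y^t-u_0=a+c$, with $a,c$ as in (13) and $\langle c,b_t\rangle=-1$. It follows that $r_t^2\ge1/(2\|b_t\|^2)$, and then

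$$\|b_{t+1}\|^2=\|b_t\|^2+\theta_t^2\le(1+2/K)\|b_t\|^2.$$

Since $\|b_0\|=1$ and $k\le K/2$, we get $r_k^2\ge1/(2e)>1/6$. The two excluded events have total probability at most $1/4$. ∎

## D Proof of Theorem 4.2

(i) We use the second moment operator, as in Défossez & Bach (2015). Let $H_v=\frac1n\sum_iv_iH_i$ and $H=\mathbb EH_v$. On symmetric matrices with the Frobenius inner product, define

$$\Phi(X)=\mathbb E\big[(I-\gamma H_v)X(I-\gamma H_v)\big].$$

This operator is self-adjoint and preserves positive semidefiniteness, and $\mathbb E\|x^k\|^2=\operatorname{tr}\Phi^k(x^0x^{0\top})$. The matrices $xx^\top$ span the symmetric matrices, so by the hypothesis all eigenvalues of $\Phi$ are at most $1-\rho$. That is,

$$-2\gamma\operatorname{tr}(XHX)+\gamma^2\mathbb E\operatorname{tr}(XH_vXH_v)\le-\rho\|X\|_F^2.$$

Each $\operatorname{tr}(XH_iXH_j)$ is nonnegative, because $XH_iX$ and $H_j$ are positive semidefinite. Dropping the terms with $i\ne j$ and using (3),

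$$\mathbb E\operatorname{tr}(XH_vXH_v)\ge Q(X):=\sum_i\frac{\operatorname{tr}(XH_iXH_i)}{n^2p_i}.$$

The corresponding operator $\Phi_1$ of the single element method therefore satisfies

$$\langle X,\Phi_1X\rangle=\|X\|_F^2+\frac1\tau\Big(-2\gamma\operatorname{tr}(XHX)+\gamma^2Q(X)\Big)\le\Big(1-\frac\rho\tau\Big)\|X\|_F^2.$$

Split $X=X_+-X_-$ into positive and negative parts, and put $|X|=X_++X_-$. All four products $\langle X_\pm,\Phi_1X_\pm\rangle$ are nonnegative, so

$$-\langle X,\Phi_1X\rangle\le\langle|X|,\Phi_1|X|\rangle\le(1-\rho/\tau)\|X\|_F^2.$$

Hence $\Phi_1$ has operator norm at most $1-\rho/\tau$. The claim follows from $\operatorname{tr}Y\le\sqrt d\,\|Y\|_F$.

(ii) Put $K=s^4$, $m=K^2$ and $q=\lceil s/\log_2s\rceil$. Let $y$ have one coordinate for each word of length at most $q$ over the alphabet $[m]$, and let $z$ be one further coordinate. Then $d\le2m^q\le2^{13s}$.

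Let $V_j$ be the linear map that prepends the letter $j$ to each word of length less than $q$, and sends words of length $q$ to zero. The matrices $P_j=V_jV_j^\top$ are projections with mutually orthogonal ranges. Define

$$f_{j,\pm}(y,z)=\tfrac12\big\|y\pm\sqrt K\,V_j^\top y\big\|^2+4z^2.$$

The Hessian of $f_{j,\pm}$ in $y$ is $I\pm\sqrt K(V_j+V_j^\top)+KP_j$. The Hessian of $f$ in $y$ lies between $I$ and $2I$.

Sampling a uniform pair with $\gamma=1/8$ sets $z$ to zero and gives

$$\mathbb E\|y^+\|^2=\mathbb E\big\|\tfrac78y-\tfrac K8P_jy\big\|^2\le\tfrac{50}{64}\|y\|^2\le\tfrac45\|y\|^2.$$

Now take a sampling of size one. If $\gamma>1/4$, start at $(0,1)$. Then $|\mathbb Ez^k|=|1-8\gamma|^k\ge1$, and we are done.

If $\gamma\le1/4$, start at the basis vector of the empty word. Jensen's inequality gives

$$\mathbb E\|y^{k+1}\|^2\ge(1-2\gamma)^2\,\mathbb E\|y^k\|^2. \tag{14}$$

For $\gamma\le1/s$, this yields $\mathbb E\|y^k\|^2\ge1-4k/s\ge1/2$ whenever $k\le s/8$.

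It remains to treat $1/s<\gamma\le1/4$. The iterate $y^k$ is supported on words of length at most $k$. Let $w^k$ be its part on words of length exactly $k$. For $k<q$, only the term $V_j$ of the Hessian contributes to $w^{k+1}$, so

$$\|w^{k+1}\|^2=\gamma^2K\Big(\frac1n\sum_iv^k_i\Big)^2\|w^k\|^2.$$

The squared average is independent of $w^k$ and has expectation at least one. Also $\gamma^2K\ge s^2$. Hence $\mathbb E\|y^k\|^2\ge s^{2k}$ for $k\le q$, and in particular $\mathbb E\|y^q\|^2\ge4^s$. By (14), each later step reduces this by a factor of at most $4$. Thus $\mathbb E\|y^k\|^2\ge1$ for all $k\le s$. ∎

## E Proof of Proposition 4.3

Let $\xi\sim\mathcal N(0,s^2I)$ be independent of $v$, and let $\tau=\mathbb E|S|$. Decomposing $\xi$ along $a_i$ gives

$$\mathbb E[\nabla f_i(\xi)\xi^\top]=s^2c_ia_ia_i^\top\quad\text{with }c_i\ge\theta.$$

Put $b_i=c_i\|a_i\|^2/n$. Then $\mathbb E\langle\nabla f(\xi),\xi\rangle=s^2\sum_ib_i$. The coordinates of $\xi/s$ are orthonormal in $L^2$, so Bessel's inequality gives, for fixed $v$,

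$$\mathbb E_\xi\|\nabla f_v(\xi)\|^2\ge s^2\Big\|\frac1n\sum_iv_ic_ia_ia_i^\top\Big\|_F^2\ge s^2\sum_iv_i^2b_i^2.$$

By (3) and Cauchy–Schwarz, the expectation of the right side is at least $s^2(\sum_ib_i)^2/\tau$. Therefore

$$\tau\Lambda(\mathcal D)\ge\sum_ib_i\ge\theta\bar L,\qquad\text{where }\bar L=\frac1n\sum_i\|a_i\|^2.$$

Since $h_i'(t)^2\le h_i'(t)\,t$, single element sampling with probabilities proportional to $\|a_i\|^2$ has $\Lambda\le\bar L$. Lemma 2.2 now gives

$$T_1\le\frac{\bar L}\mu\le\frac{\tau\Lambda(\mathcal D)}{\theta\mu}\le\frac4\theta\,T(\mathcal D).\qquad∎$$
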